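# How Random Must the Partition Be in Distributed Variance Reduced Gradient Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SVRG minimizes an average of $N=mn$ smooth convex functions in few rounds of communication because the functions are placed on the $m$ machines uniformly at random. We show how far this assumption can be relaxed to limited independence. If the partition is only $k$-wise uniform, with $k\le\min\{n,N/\mathrm{polylog}\,N\}$, the worst-case number of rounds is $\tilde\Theta(1+\sqrt{\kappa/k})$, where $\kappa\le\mathrm{poly}(N)$ is the condition number. The lower bound is for even $m$. It covers all randomized methods that make polynomially many gradient or proximal queries and leave the functions on their machines. It holds in polynomial dimension and at inverse polynomial accuracy, with exponents that depend on the query budget. In the same setting, a typical shuffle whose seed has $\log^2N$ bits gives at most a polylogarithmic saving over an adversarial partition. For quadratics in dimension $d$, in contrast, $O(\log d)$-wise uniformity already gives $\tilde O(1+\sqrt{\kappa/n})$ rounds.

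## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where each of $m$ machines stores $n=N/m$ of the functions. Every $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. A point $\hat x$ is *$\epsilon$-optimal* if $f(\hat x)-f(x^*)\le\epsilon\,(f(0)-f(x^*))$.

Under an adversarial partition, the round complexity of (1) is of order $\sqrt\kappa$, up to logarithms [3]. Lee, Lin and Ma [1] showed that randomness changes this. Under their Assumption 1, that the partition is uniformly random, their DSVRG method reaches any fixed inverse polynomial accuracy in $O(1)$ rounds when $\kappa\le n^{0.9}$ and $m\le\mathrm{poly}(n)$. No function has to be moved.¹

A uniformly random partition takes about $N\log m$ random bits, whereas data is usually placed by a hash function or a seeded shuffle. One might expect a little independence to suffice, since the analysis of SVRG uses only means and variances. We show that it does not suffice, whichever algorithm is used.

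We use the following model. The functions are fixed first, and then a balanced partition $S_1,\dots,S_m$ of $[N]$ is drawn. The algorithm knows the partition and has unlimited randomness of its own. Within a round, machine $j$ adaptively queries values, gradients and proximal maps of the $f_i$ with $i\in S_j$, at arbitrary points. At the end of the round all queries and answers become public. The output is an arbitrary function of this information. We write $Q$ for the total number of queries. Messages and computation are unrestricted, but functions stay where they were placed.

A random partition is *$k$-wise uniform* if the machines assigned to any $k$ indices have the same joint law as under a uniformly random balanced partition. Our results, summarized in Table 1, are as follows.

- Let $m$ be even, $\kappa,Q\le\mathrm{poly}(N)$ and $k\le N/\mathrm{polylog}\,N$. There is a $k$-wise uniform partition under which every algorithm needs $\tilde\Omega(\sqrt{\kappa/k})$ rounds, in some polynomial dimension and for some inverse polynomial $\epsilon$. A random table of $2^\ell$ partitions gives the same bound with $\ell$ in place of $k$, once $\ell$ exceeds a large multiple of $\log N$ (Theorem 1 and Corollary 1).
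- For every $k$-wise uniform partition with $k\le n$, a variant of accelerated DSVRG uses $\tilde O(1+\sqrt{\kappa/k})$ rounds (Theorem 2).
- For quadratics, $O(\log d)$-wise uniformity gives $\tilde O(1+\sqrt{\kappa/n})$ rounds (Proposition 1).

For example, take $\kappa=n^{0.9}$ and an even $m\le n^{0.8}$. Replacing the uniform partition by an $n^{0.1}$-wise uniform one can raise the number of rounds from $O(1)$ to $\tilde\Omega(n^{0.4})$.

**Table 1:** Rounds of communication. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(Nd\kappa/\epsilon)$. The new lower bounds are subject to the conditions of Corollary 1.

| Partition | Functions | Rounds | Source |
|---|---|---|---|
| adversarial | general | $\tilde\Theta(\sqrt\kappa)$ | [3] |
| uniform, $\kappa\le n^{0.9}$, $\epsilon=n^{-O(1)}$ | general | $O(1)$ | [1] |
| worst $k$-wise uniform, $k\le n$ | general | $\tilde\Theta(1+\sqrt{\kappa/k})$ | Corollary 1, Theorem 2 |
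| random table of size $2^\ell$ | general | $\tilde\Omega(\sqrt{\kappa/\ell})$ | Corollary 1 |
| $O(\log d)$-wise uniform | quadratic | $\tilde O(1+\sqrt{\kappa/n})$ | Proposition 1 |

The exponents in the dimension and accuracy are large, and we have not optimized them. The hard functions depend on the whole table of possible partitions and need not be efficiently computable. We make no claim about a particular explicit hash family, or about every generator with a short seed.

¹ Apply Theorem 1 of [1] with a constant number of stages, step length $n^{-0.05}/L$ and $n$ samples in total. By Lemma 1 of [1], machine 1 already holds these samples.

## 2 Related Work

Arjevani and Shamir [3] prove round lower bounds when the adversary chooses the local functions. Lee, Lin, Ma and Yang [2] prove $\tilde\Omega(\sqrt{\kappa/n})$ under a uniform partition. Both results concern structured classes of algorithms and use quadratic instances. The second is the closest to ours. Even under a uniform partition it gives no polynomial bound when $\kappa\le n$, and Proposition 1 shows that quadratic instances of polynomial dimension cannot give our bound when $\log d\ll k\ll n$. Woodworth et al. [5] study rounds when machines receive fresh independent stochastic gradients. We know of no earlier round lower bound in terms of the independence of the partition. Questions of this type have been studied for hashing, notably for linear probing [7, 8].

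Our proof borrows several ideas. Hiding a chain in random directions, with flat regions that absorb small inner products, follows Woodworth and Srebro [4]. Feldman [9] uses exponentially many nearly orthogonal directions to make convex learning overfit, and Schliserman, Sherman and Koren [10] make the iterates of gradient methods record their sample. Here the function must react to the partition under every algorithm, while staying smooth and convex. That random sets support exactly $k$-wise uniform distributions is known [11, 12], and we include a short proof.

The upper bounds combine known tools and are included to show that the lower bound is sharp. Theorem 2 uses the sampling procedure of [1], proximal point acceleration [13, 14], and the sample reuse idea of Jin, Karmarkar, Sidford and Wang [6]. Proposition 1 is statistical preconditioning [15, 16] together with a moment argument.

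## 3 Lower Bound under Limited Randomness

A simple attempt is to devote one block of coordinates to each possible partition and make that block hard for it. With $M$ partitions the relevant block carries only a $1/M$ fraction of the error, and $M$ is exponential in $k$. We need an accuracy that does not depend on $M$.

Our instance is a single chain. To cross a link, a machine must combine the gradients of many functions, and such a combination narrows the seed down to a short list. For each seed on the list, the instance tilts the rest of the chain by a tiny angle, in directions belonging to that seed. A machine can follow the tilted chain, but the tilt can be removed from only one link per round.

Section 3.1 states the property of the partition that we use. Section 3.2 builds the instance, and Section 3.3 gives the lower bound. The longer proofs are in the Appendix.

### 3.1 Data Allocation from a Seed

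A *shuffle* consists of seeds $s\in[M]$, probabilities $p_s$, and a balanced partition for each seed. Let $m$ be even. Put $\sigma^s_i=1$ if seed $s$ places $i$ on one of the first $m/2$ machines, and $\sigma^s_i=-1$ otherwise.

**Definition 1.** A shuffle is *$H$-spread* if, for every $z\in\mathbb R^N$, at most $N$ seeds satisfy $|\langle\sigma^s,z\rangle|>\sqrt H\|z\|$.

**Lemma 1.** *Let $M\ge N\ge4$, and draw a table of $M$ independent uniformly random balanced partitions.*

*(a) With probability at least $1-2^{-N}$, the table is $(25\ln M)$-spread.*

*(b) If $M\ge40N^{6k}$, then with probability at least $0.9$ there are probabilities $p_s\le2/M$ that make it exactly $k$-wise uniform.*

### 3.2 The Hard Instance

Fix an $H$-spread shuffle with $H\ge1$, a number of rounds $R\ge1$, and a query budget $Q$. Set

$$D=N\kappa Q,\quad B=5000R^{3/2},\quad J=\ln(20B),\quad \gamma=400J\sqrt H,\quad K=1+3NRQ,$$

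and assume

$$26\gamma\le\sqrt N,\qquad 10^6\gamma^2R^2\le\kappa-1.\tag{2}$$

The size of the tilt is $\rho=D^{-C_0}$. We write $O^*(\rho^a)$ for a quantity bounded by $D^{C'}\rho^a$, where $C'$ is an absolute constant independent of $C_0$. The absolute constant $C_0$ is chosen large enough for the finitely many comparisons between powers of $\rho$ made below.

**The chain.** Define $\psi$ by $\psi(r)=0$ for $r\le0$, $\psi'(r)=r$ on $[0,1]$, and $\psi'(r)=1+(\ln r)/J$ for $r\ge1$. It is convex and 1-smooth, and

$$\psi(r)\ge r-\tfrac12,\qquad r\psi'(r)-\psi(r)\ge\frac{(r-1)_+}{J},\qquad \psi'(r)\le2\ \text{ for } r\le20B.\tag{3}$$

Let $V$ be the Euclidean space with coordinates $\alpha_1,\dots,\alpha_{R+1}\in\mathbb R$, $a_1,\dots,a_R\in\mathbb R$ and $z_1,\dots,z_R\in\mathbb R^N$. *Link $t$* consists of

$$(\alpha,a,z,\beta)=(\alpha_t,a_t,z_t,\alpha_{t+1}).$$

When a link is fixed, we drop $t$, write $z_j$ for the entries of $z$, and identify $v\in V$ with its restriction to the link. Put $\bar\alpha=\alpha+3$ and $\omega_j=a+\gamma z_j$. In each link, index $i$ has the following convex *constraints*:

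$$\begin{aligned}
&\text{(C1)}&&-\alpha-2,\\
&\text{(C2)}&&\psi(\alpha)-\omega_i-4,\\
&\text{(C3)}&&\psi(\pm\omega_j)-5\bar\alpha\qquad\text{for all } j\in[N]\text{ and both signs},\\
&\text{(C4)}&&\sqrt{a^2+\|z\|^2+\beta^2+1}-4\bar\alpha,\\
&\text{(C5)}&&\alpha-\beta+\psi(\|z\|)-26\gamma z_i-200,\\
&\text{(C6)}&&c+\rho^{1/2}\chi\qquad\text{for each } c \text{ in (C1)–(C3)},
\end{aligned}$$

where $\chi=\sum_j\sqrt{z_j^2+N^{-2}}-9\sqrt H\,\bar\alpha$. On $\|v\|\le3B$, their values, gradients and smoothness constants are $O^*(1)$. Let $\Gamma_i^0(v)$ be the maximum of all constraints of $i$ in all links.

We call (C1)–(C3) *narrow*. A narrow constraint $c$ depends only on $\alpha$ and one $\omega_j$. We call $j$ its index, taking $j=i$ in (C1) and (C2), and write $\dot c=\partial c/\partial\omega_j$. The other constraints are *wide*.

**Tags and flags.** For a seed $s$ and a link, let $u_s=\langle\sigma^s,z\rangle/\gamma$. The *functionals of $s$* in this link are

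$$\alpha,\quad (a+u_s)/\sqrt2,\quad (a-u_s)/\sqrt2,\quad z_1,\dots,z_N,\quad\beta.\tag{4}$$

We identify functionals with vectors of $V$. For each seed $s$ and each of its functionals $\phi$, add one coordinate $y_{s,\phi}$, called a *tag*, with unit vector $\mathbf e_{s,\phi}$. Consecutive links share the tag of their common coordinate $\alpha_t$. Let $W$ be the space of all pairs $(v,y)$.

Given $i$, an index $j$ is *far* for $s$ if $\sigma_j^s\ne\sigma_i^s$. In each link, seed $s$ has two *flags*:

- the *full flag* $(s,2)$ consists of all the functionals (4);
- the *half flag* $(s,1)$ consists of $(a-\sigma_i^su_s)/\sqrt2$, the $z_j$ with $j$ far, and $\beta$.

For a flag $e$, let $\Lambda_e$ be the matrix whose rows are its functionals, and let $y_e$ be the vector of their tags.

Call $s$ *typical at $v$* if $|\langle\sigma^s,\zeta\rangle|\le\sqrt H\|\zeta\|+\frac12$ for each of the $3R$ vectors $\zeta\in\{z_t,|z_t|,z_t^{\circ2}\}$, where absolute values and squares are entrywise. The constraints are designed to have the following property.

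**Lemma 2.** *Let $\|v\|\le2B$ and $-0.9\le\Gamma^0_i(v)\le0$. Let $c$ be a constraint of $i$ with $c(v)\ge\Gamma_i^0(v)-\rho^{3/4}$, and put $h=\langle\nabla c(v),v\rangle$. Then $h\ge1/(2J)$, and:*

*(a) If $c$ is narrow, then $|\dot c\,u_s|\le h/20$ for every seed $s$. If $c$ is of type (C3), then also $\dot c\,\omega_j\ge h/4$.*

*(b) If $c$ is wide and $e$ is a flag of a seed that is typical at $v$, then*

$$\langle\Lambda_e\nabla c(v),\Lambda_ev\rangle+\rho^{1/4}\|\Lambda_ev\|^2\ge\frac{\rho^{1/4}}{2N}.$$

**Pieces.** Let $c$ be a constraint of $i$, and let $A$ be a set of at most $K$ flags in its link, with distinct seeds. If $c$ is narrow, we permit the half flag of a seed only when the index of $c$ is far for that seed. Put

$$v_A=v+\rho\sum_{e\in A}\Lambda_e^\top y_e,\qquad \Phi(\zeta)=\sum_l\big(|\zeta_l|-\rho^{3/2}\big)_+^2.$$

Let $E_2=I$, and let $E_1$ be the projection that sets $\alpha$ to zero. The *piece* $c_A:W\to\mathbb R$ is

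$$c_A=\begin{cases}
c\Big(v_A+\rho^2\sum\limits_{(s,o)\in A}\big(\tfrac o8I-E_o\big)v_A\Big)&c\text{ narrow},\\[3mm]
c\Big(v_A+\rho^2\sum\limits_{e=(s,o)\in A}\big(o\rho^{1/2}I-\Lambda_e^\top\Lambda_e\big)v_A\Big)-\rho^{1/4}\sum\limits_{e\in A}\Phi(y_e-\rho\Lambda_ev_A)&c\text{ wide}.
\end{cases}\tag{5}$$

Let $\Gamma_i$ be the maximum of all pieces of $i$. The set $A$ may be empty, so $\Gamma_i\ge\Gamma_i^0$.

**The functions.** Let $G$ be a $d\times\dim W$ matrix with independent $\mathcal N(0,1/d)$ entries. A point $x\in\mathbb R^d$ has coordinates $(v,y)=G^\top x$. Let $g$ be the column of $G$ for $\alpha_1$, let $\nu=24000R^2$, and define

$$\mathcal K_i=\Big\{x:\ \|x\|\le B,\ \ \Gamma_i(G^\top x)+\frac{\|x\|^2}{4B^2}\le-\frac12\Big\},\tag{6}$$

$$f_i(x)=\frac{\kappa-1}{2}\operatorname{dist}(x,\mathcal K_i)^2+\frac12\|x\|^2-\nu\langle g,x\rangle.\tag{7}$$

These functions do not depend on the seed that is drawn.

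Let $\mathcal E_0$ be the event that every entry of $G^\top G-I$ has absolute value at most $\rho^3$. On $\mathcal E_0$, all columns have norm at most 2, and the submatrix $G_V$ of the columns for $V$ has singular values in $[\frac12,2]$. Hence $\|x\|\le B$ implies $\|v\|\le2B$ and $\|y\|_\infty\le2B$. Under these bounds the argument of $c$ in (5) is $v+O^*(\rho)$, so

$$\text{the first term of every piece is within }\rho^{3/4}\text{ of }c(v).\tag{8}$$

That first term is convex in $x$. The sum of the $\Phi$ terms, with its coefficient, is $O^*(\rho^{1/4})$-smooth in $x$, so the quadratic in (6) absorbs it. Thus $\mathcal K_i$ is compact and convex. It contains 0, since $\Gamma_i^0(0)\le-2$. Therefore, on $\mathcal E_0$, every $f_i$ is 1-strongly convex and $\kappa$-smooth.

### 3.3 The Lower Bound and Its Consequences

Fix a seed $s$, a round $r\le R$, an index $i$, and a set $\mathcal D\ni s$ of at most $K$ seeds. A functional of $s$ is *hidden* if it belongs to the half flag of $s$ in link $r$, or to a link $t>r$. The *hidden vectors* in $W$ are

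$$\mathbf e_{s,\phi}-\rho\phi\quad(\phi\text{ hidden}),\qquad\qquad \mathbf e_{s',\phi}\quad(s'\notin\mathcal D,\text{ all }\phi).$$

Let $\mathcal H$ be their span. A piece $c_A$ in link $t$ is *visible* if all its seeds lie in $\mathcal D$ and one of the following holds:

- $t<r$;
- $t=r$, and either $A$ contains a flag of $s$, or $c$ is narrow and its index is not far for $s$;
- $t>r$, and $A$ contains the full flag of $s$.

Let $\Gamma_i^{\rm vis}$ be the maximum of the visible pieces, after deleting from $\Phi$ the terms of the hidden functionals of $s$. Let $\mathcal K_i^{\rm vis}$ be the set (6) with $\Gamma_i^{\rm vis}$ in place of $\Gamma_i$.

**Lemma 3.** *(a) $\Gamma_i^{\rm vis}$ is invariant under translations by $\mathcal H$.*

*(b) Let $w=(v,y)$ satisfy $\|v\|\le2B$, $\|y\|_\infty\le2B$ and $-0.9\le\Gamma_i^0(v)\le0$. Suppose that all seeds outside $\mathcal D$ are typical at $v$, and that $|\langle\eta,w\rangle|\le\rho^2$ for every hidden vector $\eta$. Then $\Gamma_i(w)=\Gamma_i^{\rm vis}(w)$.*

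**Lemma 4.** *Assume $\mathcal E_0$. For each $i$ and $x\in\mathbb R^d$ there is a set $\mathcal D(i,x)$ of at most $3NR$ seeds with the following property. If $\mathcal D\supseteq\mathcal D(i,x)$, and the projection $P$ of $x$ onto $\mathcal K_i^{\rm vis}$ satisfies $|\langle G\eta,P\rangle|<\rho^2$ for every hidden vector $\eta$, then $P$ is also the projection of $x$ onto $\mathcal K_i$.*

These lemmas let us answer queries without using $G$ on $\mathcal H$. The next one shows that the solution has a noticeable component along $G\eta_s$, where $\eta_s=\mathbf e_{s,\alpha_{R+1}}-\rho\,\alpha_{R+1}$ is hidden in all $R$ rounds.

**Lemma 5.** *On $\mathcal E_0$ we have $\|x^*\|\le2\nu$ and $f(0)-f(x^*)\le2\nu^2$. All but at most $\rho^{-3}$ seeds satisfy $|\langle G\eta_s,x^*\rangle|\ge\rho/2$.*

We can now state the main result.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $m$ be even, $\kappa\ge2$, $Q\ge1$ and $D=N\kappa Q$. Consider an $H$-spread shuffle with*

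$$1\le H\le\frac{c_0N}{\ln^2\kappa},\qquad\max_sp_s\le D^{-C}.$$

*Consider any randomized algorithm that makes at most $Q$ queries in $R$ rounds, where*

$$1\le R\le\frac{c_0}{\ln\kappa}\sqrt{\frac\kappa H}.$$

*Then there are 1-strongly convex, $\kappa$-smooth functions $f_1,\dots,f_N$ in dimension $\lceil D^C\rceil$ on which the output fails to be $D^{-C}$-optimal with probability at least $0.9$, over the seed and the coins of the algorithm.*

Combining Theorem 1 with Lemma 1 gives the bounds in Table 1.

**Corollary 1.** *For every $b\ge1$ there are $b',c_b>0$ with the following property. Let $m$ be even, $N\ge4$ and $2\le\kappa\le N^b$. Consider algorithms that make at most $N^b$ queries and find an $N^{-b'}$-optimal point with probability at least $1/2$, on every instance of condition number $\kappa$ and dimension at most $N^{b'}$.*

*(a) If $1\le k\le c_bN/\ln^3N$, there is a $k$-wise uniform shuffle under which every such algorithm needs at least $c_b\sqrt{\kappa/k}\,/\ln^{3/2}N$ rounds.*

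*(b) Let $b'\log_2N\le\ell\le c_bN/\ln^2N$. With probability at least $1-2^{-N}$ over a random table of $2^\ell$ equally likely partitions, every such algorithm needs at least $c_b\sqrt{\kappa/\ell}\,/\ln N$ rounds.*

*Proof.* We have $D\le N^{2b+1}$. Let $b'=C(2b+1)+1$. For (a), apply both parts of Lemma 1 with $M=\lceil40N^{6k}+2N^{b'}\rceil$. This gives a $k$-wise uniform shuffle with $p_s\le D^{-C}$ and $H=O_b(k\ln N)$. For (b), Lemma 1(a) gives $H=O(\ell)$, and $p_s=2^{-\ell}\le D^{-C}$. In both cases Theorem 1 applies when $c_b$ is small enough. If the stated bound is below 1, it holds because at least one round is needed. ∎

## 4 Distributed SVRG on a $k$-wise Uniform Partition

In this section we match Corollary 1(a). Suppose the partition is $k$-wise uniform with $k\le n$, and let machine 1 draw $i_1,\dots,i_k$ without replacement from $S_1$. A given sequence of distinct indices has probability

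$$\frac{\Pr(\{i_1,\dots,i_k\}\subseteq S_1)}{n(n-1)\cdots(n-k+1)},$$

which is the same for all sequences. As in Algorithm 2 of [1], set $r_l=i_l$ with probability $1-(l-1)/N$, and $r_l=i_{l'}$ with probability $1/N$ for each $l'<l$. Given the earlier choices, $r_l$ is uniform on $[N]$. So machine 1 holds $k$ independent uniform samples. Algorithm 1 reuses them, adding noise as in [6].

---

**Algorithm 1** Accelerated DSVRG with Reused Samples

**Input:** regularization $\lambda\in[\mu,L]$, outer iterations $T$, stages $S$, noise level $\varsigma$.

**Output:** $x_T$.

1. Machine 1 draws $r_1,\dots,r_k$. Set $x_0=\bar x_0=0$ and $q=\sqrt{\mu/(2\lambda)}$.
2. For $t=1,\dots,T$:
   - Run $S$ stages of SVRG on $f+\frac\lambda2\|\cdot-\bar x_{t-1}\|^2$, starting at $\bar x_{t-1}$. All machines compute the batch gradients. Machine 1 makes the inner steps, using $r_1,r_2,\dots$ in order. Call the result $\hat P(\bar x_{t-1})$.
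   - Set $x_t=\hat P(\bar x_{t-1})+\xi_t$, where $\xi_t\sim\mathcal N(0,\varsigma^2I)$.
   - Set $\bar x_t=x_t+\frac{1-q}{1+q}(x_t-x_{t-1})$.

---

**Theorem 2.** *Let the partition be $k$-wise uniform with $1\le k\le n$. Let $0<\epsilon<1$ and $\tau=\ln(3d\kappa/\epsilon)$. An $\epsilon$-optimal point can be found with probability at least $0.9$ in $O(\tau^2\sqrt{1+\kappa\tau/k})$ rounds, with $O(n)$ gradient queries per machine per round.*

*Proof.* After one round we may rescale so that $L=1$ and $\|\nabla f(0)\|=1$, unless 0 is optimal. Then $\frac12\le f(0)-f(x^*)\le\frac\kappa2$. Let $\lambda=\max\{\mu,C_1\tau/k\}$ for a large constant $C_1$. If $\lambda>1$, accelerated gradient descent meets the bound. Otherwise run Algorithm 1 with

$$T=\lceil q^{-1}\ln(800\kappa^2/\epsilon)\rceil,\qquad \varsigma^2=\epsilon/(3200\kappa^2T^2d).$$

First consider the *ideal run*, in which $\hat P$ is replaced by the exact minimizer $P$ of the subproblem. The Moreau envelope $F(x)=\min_{x'}\{f(x')+\frac\lambda2\|x'-x\|^2\}$ is $\lambda$-smooth and $(\mu/2)$-strongly convex, and $P(x)=x-\nabla F(x)/\lambda$. So the ideal run is accelerated gradient descent on $F$, with gradient errors of norm $\lambda\|\xi_t\|\le\|\xi_t\|$. For this recursion, Proposition 4 of [17] gives

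$$\sqrt{F(x_t)-F(x^*)}\le(1-q)^{t/2}\sqrt{2(F(0)-F(x^*))}+2\sqrt\kappa\sum_{l\le t}\|\xi_l\|.$$

By strong convexity,

$$\mathbb E\|x_t-x^*\|^2\le8\kappa^2(1-q)^t+32\kappa^2t^2d\varsigma^2.$$

Hence $\mathbb E\|\bar x_t-x^*\|^2=O(\kappa^2)$ for all $t\le T$, and $\mathbb E\|x_T-x^*\|^2\le\epsilon/50$. The ideal output is therefore $\epsilon$-optimal with probability at least $0.98$.

Each subproblem has condition number at most $2/\lambda$. With step length $1/(16(1+\lambda))$ and $\lceil192/\lambda\rceil$ inner steps per stage, $S$ stages of SVRG reduce the expected gap by a factor $3(8/9)^S$ ([18]; [1, Corollary 1]). So for every fixed $x$,

$$\mathbb E\|\hat P(x)-P(x)\|^2\le3\kappa(8/9)^S\|x-x^*\|^2.$$

The ideal iterates are independent of the samples. By the chain rule, the Kullback–Leibler divergence of the ideal joint law of samples and iterates, relative to the real one, is

$$\sum_{t<T}\frac{\mathbb E_{\rm ideal}\|\hat P(\bar x_t)-P(\bar x_t)\|^2}{2\varsigma^2}=O\big(T\kappa^3(8/9)^S/\varsigma^2\big).$$

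This is at most $1/200$ for some $S=O(\tau)$, with a constant independent of $C_1$. By Pinsker's inequality, the real run succeeds with probability at least $0.93$. It needs $S\lceil192/\lambda\rceil\le k$ samples when $C_1$ is large, and $O(TS)$ rounds. ∎

## 5 Quadratic Functions

For quadratics, the quality of a machine's data is captured by a single matrix, and logarithmically many moments control it.

**Proposition 1.** *Suppose the $f_i$ are quadratic and the partition is $p$-wise uniform, where $p=2\lceil\log_2(10d)\rceil\le N$. An $\epsilon$-optimal point can be found with probability at least $0.9$ in $O(\sqrt{1+\kappa p/n}\,\log(2/\epsilon))$ rounds, with $O(n^{3/2})$ gradient queries per machine per round.*

*Proof.* Let $A_i$ and $A$ be the Hessians of $f_i$ and $f$. Set $\lambda=272pL/n$ and

$$Y_i=(A+\lambda I)^{-1/2}(A_i-A)(A+\lambda I)^{-1/2},\qquad Z=\frac1n\sum_{i\in S_1}Y_i.$$

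For uniform $i$ we have $\mathbb EY_i=0$, $\|Y_i\|\le L/\lambda$ and $\mathbb EY_i^2\preceq(L/\lambda)I$. Let $Z'$ be the average of $n$ independent copies. The matrix Bernstein inequality [19] gives

$$\Pr(\|Z'\|\ge t)\le2d\exp\big(-272pt^2/(2+t)\big),$$

which is at most $2^pe^{-16pt}$ for $t\ge1/8$. Integrating, $\mathbb E\|Z'\|^p\le2\cdot8^{-p}\le4^{-p}$.

The quantity $\operatorname{tr}Z^p$ has degree at most $p$ in the indicators of the events $i\in S_1$. Its mean is therefore the same as under a uniform partition. A convex function of a sum has no larger mean under sampling without replacement than with replacement [20]. Hence $\mathbb E\operatorname{tr}Z^p\le d\,4^{-p}$, and $\Pr(\|Z\|>\frac12)\le d\,2^{-p}\le0.1$.

Suppose $\|Z\|\le\frac12$. Then $\hat A=\lambda I+\frac1n\sum_{i\in S_1}A_i$ lies between $\frac12(A+\lambda I)$ and $\frac32(A+\lambda I)$. A Chebyshev polynomial in $\hat A$ of degree $O(\sqrt{1+L/\lambda})=O(\sqrt n)$ approximates $\hat A^{-1}$ within a constant factor, and machine 1 can apply it locally. With this preconditioner, $A$ has condition number $O(1+\lambda/\mu)$. The conjugate gradient method then gives the claim. ∎

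## Appendix

**The proof of Lemma 1.** (a) A uniform balanced sign vector can be generated by pairing the indices at random and giving each pair opposite signs. Conditioning on the pairing, Hoeffding's inequality gives $\Pr(|\langle\sigma,z\rangle|>t)\le2e^{-t^2/4}$ for unit $z$.

Take $t=4\sqrt{\ln M}$ and an $N^{-1/2}$-net of the unit sphere with at most $(3\sqrt N)^N$ points. The probability that some net point has $N$ seeds exceeding $t$ is at most

$$(3\sqrt N\cdot M\cdot2M^{-4})^N\le2^{-N}.$$

Passing from the net to the sphere changes inner products by at most 1, and $t+1\le5\sqrt{\ln M}$.

(b) Consider the span of the functions of a partition that depend on the machines of at most $k$ indices. Its dimension is $q\le N^{2k}$. Let $\varphi=(\varphi_1,\dots,\varphi_q)$ be an orthonormal basis under the uniform measure, with $\varphi_1=1$. Permutations of $[N]$ preserve this space and act transitively on partitions, so $\|\varphi(\pi)\|^2=q$ for every partition $\pi$.

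For the table $\pi_1,\dots,\pi_M$, let $\Sigma=\frac1M\sum_s\varphi(\pi_s)\varphi(\pi_s)^\top$. Then $\mathbb E\|\Sigma-I\|_F^2\le q^2/M\le1/(40q)$. With probability at least $0.9$ we have $\|\Sigma-I\|\le1/(2\sqrt q)$, and so $\|\Sigma^{-1}-I\|\le1/\sqrt q$. The weights

$$p_s=\frac1M\langle\Sigma^{-1}\mathbf e_1,\varphi(\pi_s)\rangle$$

then lie in $[0,2/M]$ and satisfy $\sum_sp_s\varphi(\pi_s)=\mathbf e_1=\mathbb E\varphi$. Thus they sum to 1 and are $k$-wise uniform. ∎

**The proof of Lemma 2.** All constraints are nonpositive at $v$. By (C1), (C4), (C3) and (3),

$$\bar\alpha\ge1,\qquad |a|,\|z\|,|\beta|\le4\bar\alpha,\qquad|\omega_j|\le6\bar\alpha,\qquad\gamma\|z\|_\infty\le10\bar\alpha.\tag{9}$$

All arguments $r$ of $\psi$ are at most $6\bar\alpha\le20B$. So $\psi'(r)\le2$ and $\psi(r)\le2r_+$ for them, and $|\dot c|\le2$. Also $c(v)\ge-1$.

Write $\sigma=\sigma^s$, $u=u_s$, and $\theta_o=\langle\Lambda_{(s,o)}\nabla c,\Lambda_{(s,o)}v\rangle$. By (4), $\theta_2=h+u(\nabla c)\,u(v)$. For a narrow constraint with index $j$, direct calculation gives

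$$\theta_2=h+\dot c\,\sigma_ju,\qquad
\theta_1=\begin{cases}\dot c\,(\omega_j+\sigma_ju)&j\text{ far},\\0&\text{otherwise}.\end{cases}\tag{10}$$

*Narrow constraints.* We first show that every narrow $c$ with $c(v)\ge-1$ satisfies

$$h\ge\bar\alpha/J,\qquad\text{and}\qquad\dot c\,\omega_j\ge h/4\ \text{ for type (C3)}.\tag{11}$$

For (C1), $\alpha\in[-2,-1]$ and $h=-\alpha\ge1$. For (C2), (3) gives

$$h=\alpha\psi'(\alpha)-\psi(\alpha)+c+4\ge(\alpha-1)/J+3.$$

For (C3), let $r=\pm\omega_j$. Then $\psi(r)\ge4\bar\alpha$, so $r\ge2\bar\alpha$, and

$$h=r\psi'(r)-\psi(r)+c+15\ge\bar\alpha/J.$$

Moreover $\dot c\,\omega_j=r\psi'(r)\ge4$, while $h=r\psi'(r)-5\alpha\le r\psi'(r)+10$. This proves (11).

Now let $c$ be narrow and satisfy the hypothesis of the lemma. Comparing it with its version in (C6) gives $\chi\le1$. Hence $\|z\|_1\le10\sqrt H\bar\alpha$, and $|u_s|\le\bar\alpha/(40J)$ for every seed. With (11), this proves (a).

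*Wide constraints.* The bounds on $h$ below do not involve a seed. For a typical seed, (9) gives

$$|u|\le\frac{\|z\|+1}{400J}\le\frac{\bar\alpha}{80J},\qquad|\langle\sigma,|z|\rangle|\le5\sqrt H\bar\alpha,\qquad|\langle\sigma,z^{\circ2}\rangle|\le\bar\alpha^2.\tag{12}$$

Let $z_{\rm far}$ be the restriction of $z$ to the far indices.

(C4). Let $\varrho$ be the square root in (C4), so $3\bar\alpha\le\varrho\le4\bar\alpha$. Then $h=c+12-1/\varrho\ge10$ and $\theta_2=h+u^2/\varrho\ge10$. By (12), $\|z_{\rm far}\|^2\ge(\|z\|^2-\bar\alpha^2)/2$. Therefore

$$\varrho\,\theta_1=\tfrac12(a-\sigma_iu)^2+\|z_{\rm far}\|^2+\beta^2\ge\tfrac14(\varrho^2-1)-\bar\alpha^2\ge\bar\alpha^2,$$

and $\theta_1\ge1/4$.

(C5). By (3), $h\ge199+(\|z\|-1)/J$. Let $q=\psi'(\|z\|)/\|z\|\in[0,1]$, with $q=1$ at $z=0$. By (12), $|qu|\le1$ and

$$\theta_2=h+qu^2-26\sigma_iu\ge1.$$

From $c\ge-1$ and (9) we get $26\gamma z_i\le13\bar\alpha-202$. Constraint (C2) then gives $a\ge\bar\alpha-7.5-\gamma z_i\ge\bar\alpha/2$. Hence

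$$\theta_1=\tfrac12(26-\sigma_iqu)(a-\sigma_iu)+q\|z_{\rm far}\|^2-\beta\ge\tfrac12\cdot25\cdot0.4\bar\alpha-4\bar\alpha\ge1.$$

(C6). The value of $c$, and the numbers $h,\theta_1,\theta_2$, differ by $O^*(\rho^{1/2})$ from those of the underlying narrow constraint. That constraint is therefore at least $-1$, so (11) applies to it. By (10)–(12), its values of $\theta_1$ and $\theta_2$ are nonnegative. Thus $c$ has $h\ge1/(2J)$ and $\theta_o\ge-O^*(\rho^{1/2})$.

Comparing $c$ with the narrow constraint gives $\chi\ge-1$, so $\|z\|_1\ge7\sqrt H\bar\alpha$. By (12), $\|z_{\rm far}\|_1\ge1$. Hence $\|\Lambda_ev\|^2\ge1/N$ for both flags, and (b) follows. ∎

**The proof of Lemma 3.** (a) Visible pieces do not involve tags of seeds outside $\mathcal D$. Consider a translation along $\mathbf e_{s,\phi}-\rho\phi$ with $\phi$ hidden. It affects only the links that contain $\phi$, and these have $t\ge r$.

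If a visible piece in such a link has a flag of $s$, that flag contains $\phi$. So $v_A$ is unchanged. The only other occurrence of $y_{s,\phi}$ is in a deleted term of $\Phi$.

Otherwise $t=r$, the piece is narrow, and its index $j$ is not far. Such a piece depends only on the values of $\alpha$ and $\omega_j$ at $v_A$. Both functionals are orthogonal to every row of the half flag of $s$, so both values are unchanged.

(b) Let $c_A$ be a piece that attains $\Gamma_i(w)$. By (8) and $\Gamma_i\ge\Gamma_i^0$, Lemma 2 applies to $c$.

Consider adding a flag $e=(s',o)$ with $y_e=O^*(\rho)$ to any piece of $c$ that permits it. This changes the argument of $c$ by $O^*(\rho^2)$, and that argument stays within $O^*(\rho)$ of $v$. It changes the existing $\Phi$ terms by $O^*(\rho^3)$. Up to $O^*(\rho^3)$, the gain in value is therefore

$$\rho\langle\Lambda_e\nabla c,y_e\rangle+
\begin{cases}
\rho^2\big(\tfrac o8h-\langle\nabla c,E_ov\rangle\big)&c\text{ narrow},\\[1mm]
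\rho^2\big(o\rho^{1/2}h-\langle\Lambda_e\nabla c,\Lambda_ev\rangle\big)-\rho^{1/4}\Phi(y_e-\rho\Lambda_ev)&c\text{ wide}.
\end{cases}\tag{13}$$

*Seeds outside $\mathcal D$.* Here $y_e=O^*(\rho^2)$. Suppose $c$ is narrow. Then $\langle\nabla c,E_2v\rangle=h$. A half flag is permitted only for type (C3), where $\langle\nabla c,E_1v\rangle=\dot c\,\omega_j\ge h/4$. So the gain is at most $-\rho^2h/8+O^*(\rho^3)<0$.

Suppose $c$ is wide. Then $\Phi(y_e-\rho\Lambda_ev)=\rho^2\|\Lambda_ev\|^2+O^*(\rho^{5/2})$. By Lemma 2(b), the gain is at most $-\rho^{9/4}/(2N)+O^*(\rho^{5/2})<0$.

In both cases, removing such a flag would increase the piece. So all seeds of $A$ lie in $\mathcal D$. In particular, if $s$ is absent from $A$, the limit $K$ leaves room to add it.

*The seed $s$.* Let $e$ be a permitted flag of $s$ whose functionals are all hidden. Then $y_e=\rho\Lambda_ev+O^*(\rho^2)$. By (10) and (13), its gain is, up to $O^*(\rho^3)$,

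$$\rho^2\big(\tfrac o8h+\dot c\,\sigma^s_ju_s\big)\quad(c\text{ narrow}),\qquad\qquad o\,\rho^{5/2}h\quad(c\text{ wide}).$$

By Lemma 2, the gain is positive and strictly increasing in $o$. In a link $t>r$, both flags are entirely hidden, so $A$ contains the full flag. In link $r$, the half flag is entirely hidden, so $A$ contains a flag of $s$ unless the half flag is not permitted. Hence $c_A$ is visible.

Finally, in every piece, $y_{s,\phi}-\rho\phi(v_A)=O^*(\rho^2)$ for hidden $\phi$. This is smaller than $\rho^{3/2}$, so all deleted terms vanish at $w$. Thus $\Gamma_i(w)=\Gamma_i^{\rm vis}(w)$. ∎

**The proof of Lemma 4.** Put $\delta=\rho^{3/4}$. Every constraint has a visible piece with no remaining $\Phi$ term. Take no flag if $t<r$, the full flag of $s$ if $t>r$, and, if $t=r$, the half flag when it is permitted and no flag otherwise. By (8), both $\Gamma_i$ and $\Gamma_i^{\rm vis}$ are within $\delta$ of $\Gamma_i^0$ on the ball $\|x\|\le B$. The set $\mathcal K_i^{\rm vis}$ is compact, convex and nonempty for the same reasons as $\mathcal K_i$.

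Let $U(x')=\Gamma_i^0(G_V^\top x')+\|x'\|^2/(4B^2)$. Let $P^0$ be the projection of $x$ onto

$$\{x':\|x'\|\le B,\ U(x')\le-\tfrac12+\delta\}.$$

This set contains $\mathcal K_i^{\rm vis}$ and does not depend on $s$, $r$ or $\mathcal D$. Define $\mathcal D(i,x)$ as the set of seeds $s'$ with $|\langle\sigma^{s'},\zeta\rangle|>\sqrt H\|\zeta\|$ for one of the vectors $\zeta\in\{z_t,|z_t|,z_t^{\circ2}\}$ at $P^0$. By Definition 1, there are at most $3NR$ such seeds.

By strong convexity of $U$, the midpoint $\bar P$ of $P$ and $P^0$ satisfies

$$U(\bar P)\le-\tfrac12+\delta-\frac{\|P-P^0\|^2}{16B^2}.$$

If $\|P-P^0\|^2\ge32B^2\delta$, then $\bar P\in\mathcal K_i^{\rm vis}$. Since $\|x-P^0\|\le\|x-P\|$, the point $\bar P$ is strictly closer to $x$ than $P$, a contradiction. Hence $\|P-P^0\|=O^*(\rho^{3/8})$.

Now consider points of the ball in a small enough neighborhood of $P$. At these points all seeds outside $\mathcal D$ are typical, all hidden inner products are at most $\rho^2$, and $\Gamma_i^0\le0$. Where $\Gamma_i^0<-0.9$, the point belongs to both $\mathcal K_i$ and $\mathcal K_i^{\rm vis}$. Elsewhere, Lemma 3(b) gives $\Gamma_i=\Gamma_i^{\rm vis}$. So the two sets agree near $P$. Thus $P$ locally minimizes the distance to $x$ over $\mathcal K_i$, and by convexity it is the projection. ∎

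**The proof of Lemma 5.** Since $0\in\mathcal K_i$, we have $\|\nabla f(0)\|=\nu\|g\|\le2\nu$. Strong convexity gives the first two claims.

Let $\alpha^\circ=1000R$, so that $\nu=24R\alpha^\circ$. Let $v^\circ$ have all $\alpha_t=\alpha^\circ$, all $a_t=2\alpha^\circ$ and all $z_t=0$. Every constraint is at most $-2$ at $v^\circ$. The point $x^\circ=G_V(G_V^\top G_V)^{-1}v^\circ$ has $G_V^\top x^\circ=v^\circ$ and $\|x^\circ\|^2\le24R(\alpha^\circ)^2\le B^2$. By (8), it belongs to every $\mathcal K_i$. Hence

$$f(x^*)\le f(x^\circ)\le-12R(\alpha^\circ)^2.\tag{14}$$

Let $\bar z_t$ be the mean of the entries of $z_t$. By (2) and (3), $26\gamma\bar z_t\le\|z_t\|\le\psi(\|z_t\|)+\frac12$. Summing (C5) over the links shows that every point of $\mathcal K_i$ satisfies

$$\alpha_1-\alpha_{R+1}-26\gamma\sum_t(z_{t,i}-\bar z_t)\le201R.$$

The left side is a linear function of $x$ of norm at most $54\gamma\sqrt R$. Let $\Delta^2=\frac1N\sum_i\operatorname{dist}(x^*,\mathcal K_i)^2$. Averaging over $i$, we find that at $x^*$,

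$$\alpha_1-\alpha_{R+1}\le201R+54\gamma\sqrt R\,\Delta.$$

If $\alpha_{R+1}\le1$ at $x^*$, then (2) gives

$$f(x^*)\ge\frac{\kappa-1}2\Delta^2-\nu\big(202R+54\gamma\sqrt R\,\Delta\big)\ge-202R\nu-\frac{1458\gamma^2R\nu^2}{\kappa-1}\ge-6R(\alpha^\circ)^2.$$

This contradicts (14). So $\alpha_{R+1}>1$ at $x^*$.

Since $\langle G\eta_s,x^*\rangle=y_{s,\alpha_{R+1}}-\rho\alpha_{R+1}$, it remains to count the seeds with $y_{s,\alpha_{R+1}}\ge\rho/2$ at $x^*$. Suppose there are $l=\lceil\rho^{-3}\rceil$ of them. On $\mathcal E_0$, the sum of their columns has squared norm at most $l+l^2\rho^3\le3l$. Thus $l\rho/2\le2\nu\sqrt{3l}$, which gives $l\le48\nu^2\rho^{-2}<\rho^{-3}$, a contradiction. ∎

**The proof of Theorem 1.** Since $J=O(\ln\kappa)$, the hypotheses imply (2) when $c_0$ is small. They also imply $H<N$. By Definition 1, each sign vector then belongs to at most $N$ seeds, so $M\le N2^N$. Hence $\ln M$ and $\ln\dim W$ are $O^*(1)$. For large $C$, Gaussian concentration and a union bound give $\Pr(\mathcal E_0)\ge0.99$.

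Give the vector $g$ to the algorithm. Each query can then be answered with one projection onto $\mathcal K_i$. This is clear for values and gradients. The minimizer of $f_i+\frac\lambda2\|\cdot-x\|^2$ is a known convex combination of $(\nu g+\lambda x)/(1+\lambda)$ and its projection. So we may assume that the algorithm makes at most $Q$ projection queries.

*Simulated runs.* Fix the seed $s$ and the coins. For each set $\mathcal D\ni s$ of at most $K$ seeds, define a simulated run in which a query to $i$ in round $r$ is answered by projecting onto the corresponding $\mathcal K_i^{\rm vis}$. To define the run for every $G$, answer 0 when there is no unique nearest point, and stop each machine after $Q$ queries in a round.

Consider one machine in round $r$. All its indices have the same sign $\sigma_i^s$, so they share one space $\mathcal H$. This space is contained in the corresponding space of every machine in every earlier round. Let $\Pi$ be the projection onto $\mathcal H^\perp$. The vector $g$ is a function of $G\Pi$. By Lemma 3(a) and induction, so is every answer $P$ that this machine receives.

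For a hidden vector $\eta$, the Gaussian vector $G\eta$ is independent of $G\Pi$. Since $\|\eta\|\le2$ and $\|P\|\le B$,

$$\Pr\big(|\langle G\eta,P\rangle|\ge\rho^2\big)\le2\exp\big(-d\rho^4/(8B^2)\big).$$

The vector $\eta_s$ is hidden for all machines in all rounds. So the simulated output $\hat x$ is independent of $G\eta_s$, and the same bound applies to the failure of

$$|\langle G\eta_s,\hat x\rangle|\le\rho^2\|\hat x\|.\tag{15}$$

There are at most $M^K$ sets $\mathcal D$. Each run has at most $mRQ$ answers, and each answer has at most $\dim W$ hidden vectors. The logarithm of the total number of events is therefore $O^*(1)$. For large $C$, with probability at least $0.99$ all these inequalities hold in all simulated runs. Call this event $\mathcal E_1$.

*The real run.* Assume $\mathcal E_0\cap\mathcal E_1$. Let $\mathcal D$ consist of $s$ and the sets $\mathcal D(i,x)$ for all queries $(i,x)$ of the real run. Then $|\mathcal D|\le K$. By Lemma 4 and induction on the queries, the simulated run for this $\mathcal D$ coincides with the real run. So the real output satisfies (15).

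By averaging, fix a matrix $G\in\mathcal E_0$ for which $\mathcal E_1$ has probability at least $0.98$ over the seed and the coins. This fixes the functions (7). The exceptional seeds of Lemma 5 have total probability at most $\rho^{-3}D^{-C}\le0.01$.

Suppose $s$ is not exceptional and $\mathcal E_1$ holds. If $\|\hat x-x^*\|\le\rho/20$, then Lemma 5, (15) and $\|G\eta_s\|\le4$ give

$$\frac\rho2\le|\langle G\eta_s,x^*\rangle|\le\rho^2(2\nu+1)+\frac\rho5<\frac\rho2,$$

which is impossible. Therefore, with probability at least $0.97$,

$$f(\hat x)-f(x^*)\ge\frac{\rho^2}{800}\ge\frac{\rho^2}{1600\nu^2}\big(f(0)-f(x^*)\big)>D^{-C}\big(f(0)-f(x^*)\big),$$

where the last step holds for $C$ large enough. ∎
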